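# Diffeomorphisms from Mechanisms: Approximate Equivariance Forces Smooth Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A bijective encoder that exactly respects the mechanisms of an environment recovers the latent state up to their equivariances and imitators. A trained encoder is neither bijective nor exact. We show that this gap can be fatal: for affine mechanisms on a torus, there are encoders with vanishing loss whose outputs become independent of the latent state. We then prove the opposite for two generic nonlinear mechanisms on a closed manifold, observed at a short, fixed time step. Every measurable encoder with small prediction loss is close to a smooth diffeomorphism that conjugates the true mechanisms exactly to a member of the hypothesis class. The class may be any compact subset of an open dense set of systems. For generic finite-dimensional classes, the errors in both the state and the parameters are at most a constant times the loss. No reconstruction term or constraint on the encoder is needed. The results hold for general, volume-preserving and Hamiltonian dynamics.

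## 1 Introduction

Ahuja, Hartford and Bengio (2021) proposed identifying latent variables through the mechanisms that move them. Let $x=g(z)$ be the observation, $f$ an encoder, and $a=f\circ g$. They proved that a bijective encoder is consistent with the data precisely when

$$a\circ m_i=\tilde m_i\circ a \tag{1}$$

for each true mechanism $m_i$ and its learned counterpart $\tilde m_i$. They left three problems open: choosing a loss, enforcing invertibility, and learning the mechanisms together with the representation.

All three depend on one question. If an unconstrained encoder nearly satisfies (1), is it near an invertible solution? Knowing the exact solutions does not answer this. Approximate solutions can oscillate at ever finer scales, and a bound on the derivatives of $f$ does not prevent that when $g$ is unknown.

As an example, consider images of a tracer in an incompressible fluid that can be stirred in several ways. If the stirring motions are translations of a torus, we will see that an encoder can make arbitrarily accurate predictions while scrambling the tracer's position. With two generic nonlinear motions, accurate prediction forces the encoder to recover the position.

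Our main result, Theorem 2.4, says that approximate measurable solutions of (1) are close to exact smooth invertible ones, even when the learner chooses the mechanisms and the latent manifold. Theorem 2.2 gives a linear error bound when the mechanisms are known up to finitely many parameters. Both rest on a generic rank condition on Lie brackets.

The proofs study the joint law of the true and encoded states. Volume-preserving dynamics are the hard case, because an independent copy of the state is then a perfectly consistent random encoding. We exclude it by following the directions in which a deterministic encoder would have to oscillate in order to mimic that copy.

Section 2 states the results, and Section 3 adds noise and sampling error. Sections 4 and 5 discuss earlier work and limitations. The longer proofs are in the Appendix.

## 2 Identification from an approximate identity

**Data generation process.** The latent space $\mathcal Z$ is a closed connected Riemannian manifold of dimension $d\ge2$, with a smooth positive probability density $dz$. We fix one of three *geometries*, which determines the *admissible* smooth vector fields.

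- **General:** all vector fields.
- **Volume-preserving:** the divergence-free fields.
- **Hamiltonian:** the Hamiltonian fields, where $\mathcal Z$ is symplectic and $dz$ is normalized Liouville measure.

We call the last two *conservative*. A *system* is a tuple $X=(X_1,\dots,X_k)$ of admissible fields, where $k\ge2$. Spaces of systems carry the $C^\infty$ topology. The mechanisms are the time-$\tau$ flows $m_i=\exp(\tau X_i)$.

We observe $(i,g(z),g(m_iz))$, where $z\sim dz$ and $g$ is an unknown Borel injection. The index $i$ tells us which transitions share a mechanism.

The learner chooses a closed connected manifold $\mathcal W$ of dimension $d'\ge 2$ with the same type of geometry, a system $Y$ on it, and a Borel encoder $f$ with values in $\mathcal W$. Write $a=f\circ g$ and $\tilde m_i=\exp(\tau Y_i)$. The loss is the latent prediction error per unit time:

$$L_\tau(a;X,Y)=\frac1\tau\sum_{i=1}^k\rho(a\circ m_i,\ \tilde m_i\circ a),\qquad \rho(a,b)=\int\operatorname{dist}(a(z),b(z))\,dz .$$

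It is an expectation of observable quantities.

**Rich mechanisms.** A *family* is a system $X^\theta$ depending smoothly on $\theta\in\mathbb R^p$, together with a compact parameter set $\Theta$. A single system is the case $p=0$. Let $\mathfrak f$ be the free Lie algebra on $k$ generators. For $w\in\mathfrak f$, let $X_w$ be the corresponding combination of iterated brackets of the $X_i$.

**Definition 1.** A family is *rich* if, for every finite subset of $\Theta\times\mathcal Z$ and every admissible field $U^\theta$ depending smoothly on $\theta$, some $X_w$ has the same 1-jet as $U$ on that subset. The 1-jet consists of the value and the first derivatives in $(\theta,z)$.

**Proposition 2.1.** *In each geometry, rich families are residual in the open set of families whose fields have no common zero on $\Theta\times\mathcal Z$. Rich systems are residual among all systems.*

The proof is in Section A.6. Common zeros must be excluded, since a constant encoder at a common zero has zero loss.

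### 2.1 Mechanisms known up to finitely many parameters

Here $\mathcal W=\mathcal Z$.

**Theorem 2.2.** *In each geometry, every rich family has a neighborhood $\mathcal N$ and constants $\tau_0,C>0$ with the following property. For all $X\in\mathcal N$, $0<\tau\le\tau_0$, $\theta,\theta'\in\Theta$, and every Borel map $a:\mathcal Z\to\mathcal Z$,*

$$\rho(a,\mathrm{id})+|\theta'-\theta|\ \le\ C\,L_\tau(a;X^\theta,X^{\theta'}).$$

The proof is in Section A.5. By Proposition 2.1, the inequality holds on an open dense set of families without common zeros.

The linear rate is optimal, since the time-$t$ flow of a fixed nonzero field has error of order $t$ and loss $O(t)$. One mechanism cannot suffice, because its own flow commutes with it.

#### 2.1.1 Affine mechanisms are unstable

Exact identification does not imply a result of this kind.

**Proposition 2.3.** *Let $m_i(z)=M_iz+b_i$ on $\mathbb T^d$, with $M_i\in GL_d(\mathbb Z)$. There are measure-preserving bijections $a_n$ such that, along a subsequence,*

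$$\sup_z\operatorname{dist}(a_nm_iz,\ m_ia_nz)\to0\quad\text{and}\quad a_n^{-1}m_ia_n\to m_i\ \text{ uniformly},$$

*while the law of $(z,a_n(z))$ tends to the product measure.*

*Proof.* Let $a_n$ exchange the first two base-$n$ digits of each coordinate. It is a measure-preserving involution, and $a_n(z)=nz+O(1/n)$ modulo $\mathbb Z^d$. By recurrence, choose $n\to\infty$ with $(n-1)b_i\to0$ in $\mathbb T^d$ for all $i$. Multiplication by $n$ commutes with $M_i$, which gives the first limit. Replacing $z$ by $a_n(z)$ gives the second. Finally, $(z,nz)$ equidistributes, as its Fourier coefficients show. ∎

Suppose the $M_i$ are equal and the $b_i-b_1$ generate a dense subgroup. Every exact measurable equivariance then commutes with a dense set of translations, so it is a translation. This is the toral counterpart of identification up to an offset in Ahuja et al. (2021, Theorem 2.2). The $a_n$ nevertheless stay a fixed distance from all translations.

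### 2.2 Mechanisms from a nonparametric class

For a general hypothesis class, imitators can exist: any smooth change of coordinates produces one. The best possible conclusion is therefore closeness to a smooth exact solution of (1).

**Theorem 2.4.** *In each geometry, let $X$ be a rich system on $\mathcal Z$. There is an open dense set $\mathcal U$ of systems on $\mathcal W$, containing all rich systems, such that every compact class $\mathcal M\subset\mathcal U$ has constants $\tau_0,C>0$ with the following property.*

*Fix $0<\tau\le\tau_0$. For every $\delta>0$ there is $\varepsilon>0$ such that, if $Y\in\mathcal M$ and a Borel map $a$ satisfy $L_\tau(a;X,Y)\le\varepsilon$, then there are $Y'\in\mathcal M$ and a $C^\infty$ diffeomorphism $h:\mathcal Z\to\mathcal W$ with*

$$h\circ\exp(\tau X_i)=\exp(\tau Y_i')\circ h\quad(1\le i\le k),\qquad \rho(a,h)+\operatorname{dist}_{C^\infty}(Y,Y')\le\delta .$$

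*Moreover, $\rho(a,h)\le C\big(L_\tau(a;X,Y)+\|Y-Y'\|_{C^0}\big)$.*

The proof is in Section A.5. The time step does not depend on $\delta$, so there is no discretization bias. If $\mathcal W$ is not diffeomorphic to $\mathcal Z$, the theorem says that the loss is bounded away from zero. Prediction therefore identifies the dimension and smooth structure of the latent space as well.

## 3 Stochastic mechanisms

Suppose the next state is drawn from a density $N(m_iz,\cdot)$. Assume that $N$ is a symmetric Markov kernel satisfying $N\le KN^{(2)}$, where $N^{(2)}$ is its two-step density. Isotropic Gaussian noise on $\mathbb T^d$ satisfies this with $K=2^{d/2}$, at every variance. Let $\bar L$ be the prediction loss on the noisy transitions.

**Corollary 3.1.** *Theorem 2.2 holds with $\bar L$ in place of $L_\tau$, with a constant that also depends on $K$. If an empirical loss is uniformly within $\Delta$ of $\bar L$ on a class of pairs $(a,\theta')$, its minimizers satisfy*

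$$\rho(\hat a,\mathrm{id})+|\hat\theta-\theta|\le C(\inf\bar L+2\Delta).$$

*Proof.* Fix $i$, put $c=\tilde m_i\circ a\circ m_i^{-1}$, and let

$$E=\iint\operatorname{dist}(c(z),a(z'))N(z,z')\,dz\,dz'.$$

A change of variables gives $E\le C\tau\bar L$. Comparing two independent successors of one point gives $\iint\operatorname{dist}(a(z),a(z'))N^{(2)}(z,z')\,dz\,dz'\le2E$. The triangle inequality now yields $\rho(a,c)\le(2K+1)E$. Hence $L_\tau\le C\bar L$, and both claims follow. ∎

## 4 Related works

| Work | Setting | Conclusion |
|---|---|---|
| Ahuja et al. (2021) | Arbitrary mechanisms, bijective encoder | Characterization of exact solutions |
| González Laiz et al. (2024) | Nonlinear dynamics, Gaussian noise, contrastive learning | Affine identification at the optimum |
| Klindt et al. (2026) | Gaussian Ornstein–Uhlenbeck latents, nearly whitened encoder | Quantitative recovery |
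| Zhang et al. (2026) | Controlled linear Gaussian latents, Gaussian code | Quantitative recovery of state and dynamics |
| This paper | Two generic nonlinear mechanisms, any measurable encoder | Closeness to a smooth conjugacy, linear parametric rate |

**Approximate identification.** Klindt et al. (2026) and Zhang et al. (2026) are the closest quantitative results. They also allow rough encoders, and their proofs use Hermite expansions specific to Gaussian dynamics. Buchholz and Schölkopf (2024) and Nelson et al. (2026) study other forms of robust identification. Nielsen et al. (2025) show, for a different model class, that close distributions need not have similar representations.

**Rigidity.** Ioana and Tucker-Drob (2015) prove rigidity of asymptotically equivariant maps for distal actions under strong ergodicity. Aaserud and Popa (2015) show that approximate conjugacy implies conjugacy for groups with property (T). Our actions are not assumed to have either structure, and the conjugacy we obtain is smooth. Rebelo (2013) sketches an argument that exact measurable conjugacies between certain non-discrete analytic groups are analytic.

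**Methods we borrow.** Proposition 2.1 adapts the genericity of ensemble controllability (Agrachev and Sarychev, 2019) to jets, parameters and conservative fields. Lemma 2 is an instance of the spectral gap phenomenon of DeWitt and Dolgopyat (2025) and DeWitt, Dolgopyat and Zhang (2026). The idea of working on the cotangent bundle comes from the first of these papers. The drift function in Section A.4 follows Baxendale and Stroock (1988) and Baxendale (1989). The regularized weights there are a standard device from positive commutator estimates.

## 5 Discussion and limitations

For rich mechanisms, latent prediction is a sufficient loss, it forces approximate invertibility, and it allows the mechanisms to be learned jointly with the encoder. The condition that prevents collapse is placed on the learned dynamics.

The constants come from compactness and are not explicit. We assume smooth flows on closed manifolds and data covering the whole state space, so collisions and partial coverage are not treated. Corollary 3.1 has a bias at fixed noise level, and we say nothing about optimization.

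Some restriction on $\tau$ is necessary in the general geometry. Take two north–south flows on a sphere with distinct hyperbolic poles, which is an open condition. For large $\tau$, the ping-pong lemma gives an open set whose images under distinct reduced words are disjoint. Every self-map of that set extends to an exact equivariance.

## A Appendix

We pass to subsequences without comment. In the conservative geometries, the approximating systems $X^j,Y^j$ below need only be divergence-free. We often omit the index $j$ from their mechanisms.

### A.1 Tools

**Consequences of the loss.** Let $J_i$ be the Jacobian of $m_i$. For Lipschitz $\varphi$, a change of variables gives

$$\Big|\int\big[J_i(z)\varphi(m_iz,\tilde m_ia(z))-\varphi(z,a(z))\big]dz\Big|\le\operatorname{Lip}(\varphi)\,\tau L_\tau. \tag{2}$$

Telescoping gives

$$\rho(a\circ m_i^n,\ \tilde m_i^n\circ a)\le CL_\tau\qquad(0\le n\tau\le1). \tag{3}$$

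**Balanced measures.** The flows will act on auxiliary manifolds, with a weight. The generators of these actions on test functions have the form $D_w=V_w+q_w$, where $V_w$ is a vector field and $w\mapsto D_w$ respects brackets. A measure or distribution is *balanced* if it annihilates $D_i\psi$ for all $i$ and all test functions $\psi$. Taking commutators, it annihilates every $D_w\psi$.

**Lemma 1.** *Suppose the $V_w$ span the tangent space at a point $x$. Suppose also that some $w_0$ satisfies $V_{w_0}(x)=0$ and $q_{w_0}(x)\ne\operatorname{tr}DV_{w_0}(x)$. Then every balanced distribution vanishes near $x$. For vector-valued test functions and matrix-valued $q_w$, the same holds if $q_{w_0}(x)-\operatorname{tr}DV_{w_0}(x)$ is invertible.*

*Proof.* Choose a local frame $V_{w_l}$ and write $V_{w_0}=\sum_l c_lV_{w_l}$, so that $c_l(x)=0$. Then

$$D_{w_0}\psi-\sum_lD_{w_l}(c_l\psi)=\Big(q_{w_0}-\sum_lV_{w_l}c_l-\sum_lc_lq_{w_l}\Big)\psi.$$

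At $x$, the factor on the right is $q_{w_0}-\operatorname{tr}DV_{w_0}$. Thus every test function supported near $x$ has this form. ∎

We call $\operatorname{tr}DV_{w_0}(x)$ simply the *trace*. Two other observations will be used.

First, a compactly supported balanced measure is invariant under the weighted flows $e^{tD_w}$. Its support is therefore flow-invariant, and its restriction to an invariant embedded submanifold is balanced there. So we can examine such a measure one invariant stratum at a time.

Second, suppose that $q_w=0$ and that the $V_w$ span and preserve a volume. Then a balanced measure is locally a constant multiple of that volume, because all derivatives of its density vanish.

**Stretches.** We say that $X_w$ has jet $(0,A)$ at a point if it vanishes there with derivative $A$. Richness lets us prescribe any $A$ in $\mathfrak{gl}_d$, $\mathfrak{sl}_d$ or $\mathfrak{sp}_d$, according to the geometry. Each of these algebras acts infinitesimally transitively on nonzero vectors and on nonzero covectors.

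If $Av=cv$, the induced field on the sphere bundle $S\mathcal Z$ vanishes at the ray of $v$, with trace $2\operatorname{tr}A-dc$. A *stretch of $v$* is a jet $(0,A)$ with $Av=v$, $\operatorname{tr}A=0$ and eigenvalues in $\{-1,0,1\}$. Stretches exist in all three geometries and have trace $-d$. A stretch of a covector $\xi$ is defined in the same way by $-A^{\mathsf T}\xi=\xi$. It has trace $-d$ on the cosphere bundle $S^*\mathcal Z$.

**Blowing up the diagonal.** For a manifold $P$, let $B(P)$ be $P\times P$ with its diagonal replaced by $SP$, using polar coordinates $(x,x+rv)$. Choose a smooth function $r$ on $B(P)$ that equals the distance near the boundary and is positive in the interior. Writing a field $V=(X,X)$ in these coordinates shows the following.

- $V$ lifts smoothly and is tangent to the boundary, where it generates the derivative flow on rays.
- $Vr/r$ is smooth. On the boundary it is the logarithmic growth rate of $|v|$.
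- If $\psi$ is smooth on $B(P)$, then $r\psi$ is locally Lipschitz on $P\times P$.

**Defect measures.** We use the following theorem of Tartar (1990) and Gérard (1991). If $u_j,u_j'\rightharpoonup0$ in $L^2$, then along a subsequence there is a measure $\sigma$ on the cosphere bundle such that

$$\langle\operatorname{Op}(\alpha)u_j,u'_j\rangle\to\int\alpha\,d\sigma$$

for all compactly supported classical pseudodifferential operators of order zero, with $\alpha$ the principal symbol. When $u_j=u'_j$, the measure is nonnegative and projects to $\lim|u_j|^2dz$. Vector-valued sequences give matrix-valued measures.

Suppose diffeomorphisms $\gamma_j$ converge smoothly to $\gamma$. By the change of variables formula for pseudodifferential operators, composing the sequences with $\gamma_j$ pulls $\sigma$ back under the cotangent lift $\hat\gamma$ and divides it by the Jacobian of $\gamma$.

### A.2 Identification in the small-step limit

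**Proposition A.** *Let $X$ and $Y$ be rich systems on $\mathcal Z$ and $\mathcal W$. Suppose $X^j\to X$, $Y^j\to Y$, $\tau_j\to0$ and $L_{\tau_j}(a_j;X^j,Y^j)\to0$. Then a subsequence of $a_j$ converges in $\rho$ to a diffeomorphism $h$ with $h_*X_i=Y_i$ for all $i$.*

*Proof.* Let $\mu$ be a weak limit of the laws of $(z,a_j(z))$. Dividing (2) by $\tau_j$ shows that $\mu$ is balanced for $V_w=(X_w,Y_w)$ and $q_w=\operatorname{div}X_w$.

**Step 1: finitely many exceptional points.** Call $(z,y_1,\dots,y_l)$, with distinct $y$'s, *free* if the admissible jets of $X_w$ at $z$ and of $Y_w$ at the $y$'s can be prescribed independently. The set $\Omega$ of free pairs is open.

The space $\mathfrak f_z$ of those $w$ for which $X_w$ has zero jet at $z$ has finite codimension. Consider the linear relations, among jets of $Y_w$ at finitely many points, that hold for all $w\in\mathfrak f_z$. By richness of $Y$, the space of these relations injects into $(\mathfrak f/\mathfrak f_z)^*$. It is therefore finite-dimensional, so all the relations involve only points of one finite set $E_z$.

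Consequently, for each $z$, only finitely many pairs $(z,y)$ are not free. By symmetry, the same holds for each $y$.

**Step 2: $\mu(\Omega)=0$.** In the general geometry, prescribe zero jet at $z$ and jet $(0,I)$ at $y$. Then $q=0$ and the trace is $d'$, so Lemma 1 applies.

In the conservative geometries, $\mu=c\,dz\,dy$ on any small product of balls $U\times U'\subset\Omega$. We must show $c=0$. For real $\beta\in C_c^\infty(U')$, the functions

$$u_j^\beta=\beta\circ a_j-c\int\beta$$

tend weakly to zero in $L^2(U)$. By a diagonal argument, all pairs $u_j^\beta,u_j^{\beta'}$ have defect measures $\sigma_{\beta,\beta'}$. The projection of $\sigma_{\beta,\beta}$ to $U$ is

$$\Big(c\int\beta^2-c^2\Big(\int\beta\Big)^2\Big)dz. \tag{4}$$

Set $T(\alpha\otimes\beta\otimes\beta')=\int\alpha\,d\sigma_{\beta,\beta'}$. By Cauchy–Schwarz,

$$|T(\alpha\otimes\beta\otimes\beta')|\le c\,\|\alpha\|_\infty\|\beta\|_2\|\beta'\|_2. \tag{5}$$

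By the Schwartz kernel theorem, $T$ is a distribution on $S^*U\times U'\times U'$.

For small $t\ge0$, let $\gamma=\exp(tX_i)$, $\gamma'=\exp(tY_i)$ and $\gamma_j=m_i^{\lfloor t/\tau_j\rfloor}$. Then $\gamma_j\to\gamma$ smoothly. By (3), $u_j^\beta\circ\gamma_j-u_j^{\beta\circ\gamma'}\to0$ in $L^2$. Hence $T$ is locally invariant under $(\hat\gamma,\gamma',\gamma')$. So $T$ is balanced with $q=0$, and its support is invariant under all the local flows of the $V_w$.

We claim that $T$ is supported on $\{y=y'\}$. Let $(z,\xi,y,y')$ be in its support, with $y\ne y'$. The triple $(z,y,y')$ is not free, since otherwise Lemma 1 would apply to a stretch of $\xi$ with zero jets at $y$ and $y'$. As $(z,y')$ is free, some relation involves $y$, so $y\in E_z$. But $(z,y)$ is also free, so some $w\in\mathfrak f_z$ has $Y_w(y)\ne0$. Its flow fixes $z$, preserves the support and moves $y$ out of the finite set $E_z$. This contradiction proves the claim.

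For fixed $\alpha$, (5) defines a bounded operator on $L^2(U')$. By the claim, its bilinear form vanishes on functions with disjoint supports. It therefore commutes with the indicators of coordinate boxes, and so is multiplication by some $b_\alpha$ with $\|b_\alpha\|_\infty\le c\|\alpha\|_\infty$.

Define a distribution on $S^*U\times U'$ by $T'(\alpha\otimes\beta)=\int b_\alpha\beta$. Taking $\beta'=1$ near the support of $\beta$ shows that $T'$ is balanced with $q=0$. Lemma 1, with a stretch of $\xi$ and zero jet at $y$, gives $T'=0$. Thus $T=0$. Taking a nonzero $\beta$ of mean zero in (4) gives $c=0$.

**Step 3: the support is a graph.** By Steps 1 and 2, $S=\operatorname{supp}\mu$ has finite fibers $S_z\subset\mathcal W$ and $S^y\subset\mathcal Z$. Its projections are nonempty, closed and invariant. They are therefore onto, since the flows act transitively on each manifold.

If $X_w(z)=0$, the flow of $Y_w$ preserves the finite set $S_z$, so $Y_w$ vanishes on it. The surjection $w\mapsto(Y_w(y))_{y\in S_z}$ thus factors through $T_z\mathcal Z$, which gives $d'|S_z|\le d$. Symmetrically, $d|S^y|\le d'$.

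Hence $d=d'$, and $S$ is the graph of a homeomorphism $h$ intertwining all the flows. Compositions of $d$ flows with independent generators give local coordinates, so $h$ and $h^{-1}$ are smooth. Testing against $\operatorname{dist}(h(z),y)$ gives $\rho(a_j,h)\to0$. ∎

### A.3 A linear estimate

**Lemma 2.** *Let $X$ be rich and conservative, $X^j\to X$, $\tau_j\to0$ and $t_0>0$. If $f_j$ is bounded in $L^2$ and*

$$\max_i\ \max_{0\le n\tau_j\le t_0}\|f_j\circ m_i^n-f_j\|_2\to0,$$

*then $\|f_j-\int f_j\|_2\to0$.*

*Proof.* Weak limits of $f_j$ are flow-invariant, hence constant. So $f_j-\int f_j\rightharpoonup0$. Any defect measure of this sequence is balanced on $S^*\mathcal Z$ with $q=0$. It vanishes by Lemma 1, applied to stretches. ∎

**Proposition B.** *Let $X$ be a rich family and $\theta_0\in\Theta$. Let systems $X^j$ converge to $X^{\theta_0}$, and let families $Y^j$ converge to $X$. Suppose $\tau_j\to0$, $\theta_j,\theta_j'\to\theta_0$, and $a_j,a_j'\to\mathrm{id}$ in $\rho$. Put*

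$$\delta_j=|\theta_j-\theta_j'|+\rho(a_j,a_j'),\qquad L_j=L_{\tau_j}(a_j;X^j,Y^{j,\theta_j})+L_{\tau_j}(a'_j;X^j,Y^{j,\theta'_j}).$$

*If all $\delta_j>0$, then $\liminf L_j/\delta_j>0$.*

*Proof.* Suppose $L_j/\delta_j\to0$. Let $\lambda_j$ be $\delta_j^{-1}$ times the law of

$$\big(z,(\theta_j,a_j(z)),(\theta_j',a_j'(z))\big),$$

restricted to the set where the last two entries differ. The measures $r\lambda_j$ on $\mathcal Z\times B(\mathbb R^p\times\mathcal Z)$ have masses bounded above and below, and are supported in a fixed compact set. Let $\nu\ne0$ be a limit.

Apply (2) to the pair of encoders, with $\varphi=r\psi$. The second derivative of $\varphi$ along the Jacobian-weighted flow is $O(r)$. After division by $\tau_j\delta_j$, the errors are therefore $O(L_j/\delta_j+\tau_j)$. So $\nu$ is balanced with

$$q_w=\operatorname{div}X_w^{\theta_0}(z)+V_wr/r.$$

On the support of $\nu$, both parameters equal $\theta_0$. On the boundary, the parameter component of $v$ is a nonnegative multiple of one unit vector $e$, the limiting direction of $\theta_j'-\theta_j$. (Choose $e$ arbitrarily if the parameters agree. If $p=0$, case 2 below is absent.)

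Write $y,y'$ for the encoded states. We subdivide each of the following cases according to whether $y$ or $y'$ equals $z$. By richness, the $V_w$ span each resulting stratum. All jets not mentioned are set to zero.

*Case 1: boundary points with $v\in T_y\mathcal Z$.* A stretch of $v$ gives $q=1$ and trace $-d$. These strata have no mass.

*Case 2: boundary points on the ray through $(e,u)$, with $u\in T_y\mathcal Z$.* Here the flow is

$$\dot y=X_w,\qquad\dot u=(D_yX_w)u+\partial_eX_w.$$

The finite measure $\nu/|(e,u)|$ is balanced with $q_w=\operatorname{div}X_w(z)$. In the general geometry, take jet $(0,I)$ at $y$ and $\partial_eX_w(y)=-u$. The trace is $2d$, while $q$ is $0$ or $d$. In the conservative geometries, the measure is a constant multiple of an invariant volume whose mass in the variable $u$ is infinite. In both cases it is zero.

*Case 3: interior points.* The measure $\lambda=\nu/r$ is balanced with $q_w=\operatorname{div}X_w(z)$. In the general geometry, take jet $(0,I)$ at one of $y,y'$ that differs from $z$. This gives $q=0$ and trace $d$. So $\nu=0$, a contradiction.

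In the conservative geometries, $\lambda$ is a constant multiple of volume on each of the three connected strata. It is therefore finite, and it is nonzero by cases 1 and 2. Let $\chi_\eta$ be a smooth cutoff with values in $[0,1]$, equal to $0$ for $r\le\eta$ and to $1$ for $r\ge2\eta$. Define

$$f_{j,\eta}(z)=\delta_j^{-1/2}\chi_\eta\big((\theta_j,a_j(z)),(\theta'_j,a'_j(z))\big).$$

For fixed $\eta$, we have $\|f_{j,\eta}\|_2^2\to\int\chi_\eta^2\,d\lambda$ and $\|f_{j,\eta}\|_1=O(\delta_j^{1/2})\to0$. By (3) and $L_j=o(\delta_j)$,

$$\limsup_j\max_{0\le n\tau_j\le1}\|f_{j,\eta}\circ m_i^n-f_{j,\eta}\|_2^2\le\sup_{0\le t\le1}\int|\chi_\eta\circ\exp(tV_i)-\chi_\eta|^2\,d\lambda .$$

The right side is at most $\lambda\{0<r\le C\eta\}$, which tends to zero with $\eta$. Letting $\eta\to0$ slowly with $j$ contradicts Lemma 2. ∎

### A.4 Exact measurable solutions are smooth

**Proposition C.** *Let $X$ be a rich system, $X^j,Y^j\to X$ and $\tau_j\to0$. Suppose $h_j\to\mathrm{id}$ in $\rho$ and $L_{\tau_j}(h_j;X^j,Y^j)=0$. Then, for large $j$, $h_j$ agrees almost everywhere with a $C^\infty$ diffeomorphism.*

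*Proof.* If $\gamma$ is a word in the $m_i^{\pm1}$, let $\gamma'$ be the same word in the $\tilde m_i^{\pm1}$. Off a null set, $h_j\gamma=\gamma'h_j$ for all words. Put $\kappa=d+2$ and

$$I_j(s)=\iint r(h_jz,h_jz')^\kappa\,r(z,z')^{-s}\,dz\,dz'.$$

**Step 1: in the conservative geometries, $I_j(s_0)<\infty$ for some $s_0\in(d,d+1)$ independent of large $j$.**

On $B=B(\mathcal Z)$, write $e_i=V_ir/r$. We first find a smooth $F$ on $\partial B=S\mathcal Z$ with

$$\sum_i(V_i^2F+V_ie_i)>0. \tag{6}$$

If none exists, Hahn–Banach gives a probability measure $\nu$ that annihilates the range of $\sum_iV_i^2$ and satisfies $\sum_i\int V_ie_i\,d\nu\le0$.

Write the invariant volume of $T\mathcal Z$ as $r^{d-1}dr\,dS$, so that $\operatorname{div}_{dS}V_i=-d\,e_i$. The $V_i$ are bracket generating on the connected manifold $S\mathcal Z$. By hypoellipticity (Hörmander, 1967) and the strong maximum principle (Bony, 1969), $\nu=\pi\,dS$ with $\pi$ smooth and positive.

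Put $c_i=\operatorname{div}_\nu V_i=V_i\log\pi-d\,e_i$. Summing the identities $\int V_ic_i\,d\nu=-\int c_i^2\,d\nu$ gives

$$d\sum_i\int V_ie_i\,d\nu=\sum_i\int c_i^2\,d\nu.$$

So all $c_i$ vanish, and $\nu$ is balanced with $q=0$. Stretches rule this out, proving (6).

Extend $F$ to $B$ and set $G=(re^F)^{-\epsilon}$. For small $\epsilon>0$, (6) gives $\sum_iV_i^2G\le-cG+C$ with $c>0$.

Consider the random walk that stays put with probability $1/2$ and otherwise applies $m_i^n$, with $i$ uniform and $n$ uniform subject to $|n|\tau_j\le t_0$. Let $P$ be its operator on $L^2(\mathcal Z)$. Let $Q$ be the operator of the corresponding walk by the $\tilde m_i^n$ on pairs of points. For small fixed $t_0$, there is $\zeta<1$ such that, for all large $j$,

$$QG\le\zeta G+C,\qquad\|Pf\|_2\le\zeta\|f\|_2\quad\text{whenever }\textstyle\int f=0. \tag{7}$$

For the first inequality, apply Taylor's formula to the limiting walk, whose time is uniform on $[-t_0,t_0]$, and note that $QG/G$ converges uniformly as $j\to\infty$. The second follows from Lemma 2. Indeed, $P$ is self-adjoint and nonnegative. Writing $m_i^n=m_i^lm_i^{n-l}$ and averaging over $0\le l\tau_j\le t_0$ bounds the maximum in that lemma by $C\langle(I-P)f,f\rangle^{1/2}$.

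By (7) and Markov's inequality, there is $\eta>0$ with the following property. A pair with $G\le\zeta^{-n}$ is at distance at most $3\eta$ after $n$ steps with probability less than $1/2$.

Let $A_j=\{z:\operatorname{dist}(h_jz,z)>\eta\}$, which has measure at most $1/8$ for large $j$. By (7), the set $R_n=\{P^n1_{A_j}\ge1/4\}$ has measure at most $64\zeta^{2n}$. Let $K>1$ bound the Lipschitz constants of single steps.

Take $z,z'\notin R_n$ within distance $\eta K^{-n}$. With probability greater than $1/2$, a random $n$-step word $\gamma$ sends both outside $A_j$. In that event, $\operatorname{dist}(\gamma'h_jz,\gamma'h_jz')\le3\eta$. Hence $G(h_jz,h_jz')>\zeta^{-n}$, so $r(h_jz,h_jz')\le C\zeta^{n/\epsilon}$. It follows that

$$\iint_{\operatorname{dist}(z,z')\le\eta K^{-n}}r(h_jz,h_jz')^\kappa\,dz\,dz'\le CK^{-nd}\big(\zeta^{2n}+\zeta^{n\kappa/\epsilon}\big).$$

Summing over $n$ proves Step 1. In the general geometry, we instead take $s_0=0$.

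**Step 2: a uniform Hölder bound.** On $B\times B$, write $r_1=r(z,z')$ and $r_2=r(y,y')$. The weight $r_2^\kappa r_1^{-s}$ leads to

$$q_w^s=\operatorname{div}X_w(z)+\operatorname{div}X_w(z')+\kappa\,V_wr_2/r_2-s\,V_wr_1/r_1.$$

We claim that, for $s\in[s_0,2d+1]$, the face $\{r_1=0\}$ carries no balanced probability measure.

Write $(z,v)$ for its first coordinate, and $v'$ for the direction of the second pair when $y=y'$. Stratify by the coincidences among $z,y,y'$. When all three coincide, separate $v'=\pm v$ from independent directions. In the Hamiltonian geometry, also separate the independent pairs with $\omega(v,v')=0$, where $\omega$ is the symplectic form. The $V_w$ span each stratum, using Witt's theorem in the Hamiltonian case. Apply Lemma 1 with the following jets, all others being zero.

| Stratum | Jet | $q^s$ | Trace |
|---|---|---|---|
| $z,y,y'$ not all equal, $s\ne d$ | Stretch of $v$ | $-s$ | $-d$ |
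| $z,y,y'$ not all equal, $s=d$ (general geometry only) | $(0,I)$ at one of $y,y'$ different from $z$ | $0$ or $\kappa$ | $d$ |
| All equal, $v'=\pm v$ | Stretch of $v$ | $\kappa-s$ | $-d$ |
| All equal, $v,v'$ independent | $(0,A)$ with $\operatorname{tr}A=0$, $Av=v$, $Av'=-v'$ | $-\kappa-s$ | $0$ |

The last trace is also zero on the hypersurface $\omega(v,v')=0$, because the normal eigenvalue is $-(1-1)=0$. In every row, $q^s$ differs from the trace, which proves the claim.

By Hahn–Banach, for each such $s$ there are smooth $\psi_i$ with $\sum_i(V_i+q_i^s)\psi_i\ge3$ on the face. Extend them to $B\times B$. By compactness, finitely many such tuples and one $\eta>0$ suffice for the following. For each $s\in[s_0,2d+1]$, one of the tuples satisfies

$$\sum_i(V_i+q_i^{s'})\psi_i\ge2\quad\text{on }\{r_1\le\eta\},\quad\text{for all }s'\in[s,s+\eta]. \tag{8}$$

This remains true for the operators defined by $(X^j,Y^j)$ when $j$ is large.

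Suppose $I_j(s)<\infty$ and $0<b\le\eta$. Use the integrable weight

$$H_\epsilon=r_2^\kappa\,r_1^{-s}(r_1+\epsilon)^{-b}.$$

Its logarithmic derivative along $V_i$ corresponds to the exponent $s'=s+br_1/(r_1+\epsilon)$. Its second derivative is $O(H_\epsilon)$, uniformly in $\epsilon$. By (8) and Taylor's formula, for large $j$ the function

$$\frac1{\tau_j}\sum_i\Big[J_i(z)J_i(z')\,(H_\epsilon\psi_i)(m_iz,m_iz',\tilde m_iy,\tilde m_iy')-(H_\epsilon\psi_i)(z,z',y,y')\Big]$$

is at least $H_\epsilon$ on $\{r_1\le\eta\}$ and at least $-C$ elsewhere. With $y=h_jz$ and $y'=h_jz'$, its integral is zero by a change of variables. Letting $\epsilon\to0$ gives $I_j(s+b)\le C$, with $C$ independent of $j$ and of $I_j(s)$.

Finitely many repetitions give $I_j(2d+1)\le C$. Embed $\mathcal Z$ in a Euclidean space. The Sobolev embedding $W^{(d+1)/\kappa,\kappa}\subset C^{1/\kappa}$ shows that the $h_j$ have uniformly $\alpha$-Hölder representatives, with $\alpha=1/\kappa$. These converge uniformly to the identity.

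**Step 3: $h_j$ is a homeomorphism.** For large $j$ it is homotopic to the identity, hence onto.

By the Trotter and commutator formulas, each $\exp(X_w)$ is a smooth limit of compositions of flows of the $X_i$. Those compositions are in turn limits of words as $j\to\infty$. Apply this to stretches and use compactness of $S\mathcal Z$. We obtain a fixed finite number of words and $\eta>0$ such that any two points within distance $\eta$ have their distance at least doubled by one of the words.

If $h_j$ identified two distinct points, it would therefore identify two points more than $\eta$ apart. This is impossible when $h_j$ is uniformly close to the identity.

**Step 4: smoothness.** Let $s_j=\sup\{s:h_j\in H^s\}\ge\alpha$, and suppose that $s_j<\infty$ along a subsequence. Choose $0<\eta_j\le\alpha/2$ tending to zero. With $\Delta$ the nonnegative Laplacian and $\Lambda=(1+\Delta)^{1/2}$, set

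$$\Lambda_\epsilon=\Lambda^{s_j+\eta_j}(1+\epsilon\Lambda)^{-2\eta_j},\qquad u_\epsilon=\Lambda_\epsilon h_j/\|\Lambda_\epsilon h_j\|_2 .$$

Fix $j$ and let $\epsilon\to0$. The denominator is finite and tends to infinity, while the numerator is bounded in $H^{-2\eta_j}$. Thus $u_\epsilon\rightharpoonup0$.

We use three standard facts about paraproducts $T_A$ (Bony, 1981; Taylor, 1991, Chapter 3).

- If $h\in C^\alpha\cap H^s$ with $s>0$, and $F$ is smooth, then $F(h)-T_{DF(h)}h\in H^{s+\alpha}$.
- If $A\in C^\alpha$, the commutators of $T_A$ with a bounded family of scalar pseudodifferential operators of order $s$ are uniformly bounded from $H^{s-\alpha}$ to $L^2$.
- If $A\in C^\alpha$, then $A-T_A$ is compact on $L^2$.

Together they imply

$$\|\Lambda_\epsilon F(h_j)-DF(h_j)\Lambda_\epsilon h_j\|_2=o(\|\Lambda_\epsilon h_j\|_2).$$

Taking $F$ to be the nearest-point retraction onto $\mathcal Z$ shows that $u_\epsilon$ is asymptotically tangent to $\mathcal Z$ at $h_j$. Next take $F$ to be $\gamma'$ composed with that retraction, so that $F(h_j)=h_j\circ\gamma$. Changing variables in $\Lambda_\epsilon$ gives

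$$(\operatorname{Op}(b_\epsilon)u_\epsilon)\circ\gamma-D\gamma'(h_j)u_\epsilon\to0\quad\text{in }L^2. \tag{9}$$

Here $b_\epsilon$ is the ratio of the symbols of $\Lambda_\epsilon$ at $D\gamma^{\mathsf T}\xi$ and at $\xi$. These ratios form a bounded family of symbols of order zero. For large $|\xi|$, uniformly in $\epsilon$,

$$b_\epsilon=\ell^{s_j}(1+O(\eta_j)),\qquad\ell=|D\gamma^{\mathsf T}\xi|/|\xi|.$$

Suppose first that $s_j\to\infty$. As in Step 3, choose finitely many words with uniformly bounded derivatives such that, at each covector, one of them has $\ell\ge2$. By Gårding's inequality, the sum over these words of $\|\operatorname{Op}(b_\epsilon)u_\epsilon\|_2^2$ is asymptotically at least $c\,4^{s_j}$. By (9), it is asymptotically bounded independently of $j$. This is a contradiction.

We may therefore assume $s_j\to s>0$. Choose $\epsilon_j\to0$ fast enough that $u_j=u_{\epsilon_j}\rightharpoonup0$ and that the errors above tend to zero for all words $m_i^n$ with $0\le n\tau_j\le1$. Since $h_j\to\mathrm{id}$ uniformly, we may regard $u_j$ as a vector field. Its matrix-valued defect measure $M$ has total trace one. For $\gamma=\exp(tX_i)$ with $0\le t\le1$, (9) gives

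$$\hat\gamma^*M=\operatorname{Jac}(\gamma)\,\Big(\frac{|D\gamma^{-\mathsf T}\xi|}{|\xi|}\Big)^{2s}D\gamma\,M\,D\gamma^{\mathsf T}.$$

So $M$ is balanced for this weighted action. At a stretch $(0,A)$ of $\xi$, the matrix in Lemma 1 is, up to transposition,

$$2s+d+A\otimes I+I\otimes A.$$

Its eigenvalues are at least $2s+d-2>0$. Thus $M=0$, another contradiction.

Hence $h_j$ is smooth for large $j$. The maps $h_j^{-1}$ satisfy the same hypotheses with $X^j$ and $Y^j$ exchanged, so they are smooth too. ∎

### A.5 Proofs of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.* Let $X$ be rich. If the theorem fails, there are families $X^j\to X$, steps $\tau_j\to0$, parameters $\theta_j\to\theta$ and $\theta_j'\to\theta'$, and maps $a_j$ whose ratio of loss to error tends to zero. The errors are bounded, so the losses tend to zero.

By Proposition A, $a_j\to h$ with $h_*X^\theta=X^{\theta'}$. If $(\theta,z)\ne(\theta',h(z))$ for some $z$, richness gives an $X_w$ that vanishes at the first point and not at the second. That is impossible, so $\theta=\theta'$ and $h=\mathrm{id}$. Proposition B, applied to $(\theta_j,\mathrm{id})$ and $(\theta_j',a_j)$, now gives a contradiction. ∎

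*Proof of Theorem 2.4.* Fix a rich system $Y^0$. We claim that it has an open neighborhood $\mathcal V$ and constants $\tau_0,\varepsilon_0,C>0$ such that the following hold for $Y\in\mathcal V$ and $\tau\le\tau_0$.

1. Any two maps $a,a'$ with losses at most $\varepsilon_0$ satisfy $\rho(a,a')\le C\big(L_\tau(a;X,Y)+L_\tau(a';X,Y)\big)$.
2. Any map with zero loss agrees almost everywhere with a smooth diffeomorphism.

Otherwise, take counterexamples with $Y^j\to Y^0$, $\tau_j\to0$ and losses tending to zero. By Proposition A, the maps converge to a diffeomorphism $h_0$ carrying $X$ to $Y^0$. It is unique, by the richness argument just given. In the conservative geometries it preserves volume, since its Jacobian is flow-invariant and hence constant. Identify $\mathcal W$ with $\mathcal Z$ through $h_0$, which changes distances only by bounded factors. Proposition B with $p=0$, or Proposition C, then gives a contradiction.

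Let $\mathcal U$ be the union of these neighborhoods. It is dense by Proposition 2.1. Finitely many of them cover $\mathcal M$, which gives common constants.

Fix $\tau\le\tau_0$, and suppose $L_\tau(a_j;X,Y^j)\to0$ with $Y^j\in\mathcal M$. Along a subsequence, $Y^j\to Y'\in\mathcal M$. Grönwall's inequality gives

$$L_\tau(a_j;X,Y')\le L_\tau(a_j;X,Y^j)+C\|Y^j-Y'\|_{C^0}\to0.$$

By property 1, the sequence $a_j$ is Cauchy in the complete metric $\rho$. For fixed $\tau$ the loss is $\rho$-continuous, so the limit $h$ has zero loss for $Y'$. By property 2, it is a smooth diffeomorphism. Property 1 also gives $\rho(a_j,h)\le CL_\tau(a_j;X,Y')$ for large $j$.

Thus every sequence with vanishing loss has a subsequence that eventually satisfies the conclusion for any given $\delta$. The required $\varepsilon$ therefore exists. ∎

### A.6 Proof of Proposition 2.1

Fix $n$ and a compact set $\mathcal K$ of $n$-tuples of distinct points of $\Theta\times\mathcal Z$. Jet interpolation on $\mathcal K$ is an open rank condition. By Baire's theorem, it suffices to show that it is dense among families without common zeros.

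Near each tuple, some constant linear combination of the $X_i$ is nonzero at all $n$ points. Cover $\mathcal K$ by finitely many compact pieces of this kind. By openness, we can treat the pieces one at a time. After a linear change of generators, assume that $X_1$ is nonzero at the points concerned.

For any integer $M$, consider the linear map sending an admissible field $U^\theta$ to the 1-jets of

$$\operatorname{ad}_{X_1}^{2l}U,\qquad0\le l<M,$$

at the $n$ points. Its target is the space of $D\times M$ matrices, where $D$ is the total dimension of the admissible jets at those points. We claim that this map is onto.

Near each point, choose coordinates $x$, depending smoothly on $\theta$, in which $X_1=\partial_1$ and the volume or symplectic form, if any, is standard. These exist by the flow-box theorem and its volume-preserving and Darboux versions. Center the coordinates $(\theta,x)$ at the point.

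Represent the desired $l$-th jet by an admissible field $Q_l$ of degree at most one in $(\theta,x)$. There is an admissible polynomial field $U_l$, with terms only of degrees $2l$ and $2l+1$, such that $\partial_1^{2l}U_l=Q_l$. To construct it, integrate $2l$ times in $x_1$ the coefficients of $Q_l$, of its potential $(d-2)$-form, or of its Hamiltonian, according to the geometry. The sum $\sum_lU_l$ has the required jets. Cutting off the field or its potential makes the construction global and independent at the different points. This proves the claim.

By compactness, one finite-dimensional space $\mathcal P$ of admissible fields gives surjectivity at all tuples near the piece. The map from a tuple and $U\in\mathcal P$ to the matrix associated with $X_2+U$ is then a submersion.

Matrices of rank less than $D$ form finitely many submanifolds of codimension at least $M-D+1$. Choose $M$ so that this exceeds $n(p+d)$. Their preimage has dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. Arbitrarily small perturbations $U$ therefore give interpolation on the whole piece.

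Finally, let $p=0$. A common zero of $X_1$ and $X_2$ imposes $2d$ conditions on $d$ variables. The same dimension count shows that systems without common zeros are open and dense. ∎
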